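\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\def\R{\mathbb{R}}
\def\M{\mathbb{M}^{m\times N}}
\def\Z{\mathbf{Z}}
\def\K{\mathbf{K}}
\def\cO{\mathcal{O}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{A Nash--Kuiper criterion for smooth coincidence sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inverse quasiconvexification leads one to ask when a thin set $\Z$ of $m\times N$ matrices generates an open set, and whether that set is reached by exact solutions of $\nabla u\in\Z$. For a smooth set $\Z=\{P=0\}$, we give a condition on two derivatives of $P$ along rank-one directions under which approximate solutions are uniform limits of exact solutions of class $C^1$. It applies also to determined and overdetermined systems. For $m,N\ge2$, codimension other than $m+N-2$, and a generic $2$-jet of $P$, these $C^1$ solutions fill the local quasiconvex hull to first order. In particular, such a point is either locally a quasiconvex extreme point, or every nearby affine map is a limit of $C^1$ solutions. An example shows that, under our condition, $C^1$ cannot in general be replaced by $C^{1,\alpha}$ for any $\alpha>0$. We give applications to maps with prescribed distinct singular values, and to a variational problem from inverse conductivity.
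\end{abstract}

\maketitle

\section{Introduction}
In \cite{Ped}, Pedregal proposed to reverse the passage from an integrand $\phi$ to its quasiconvexification $Q\phi$: one fixes $\phi_0$, and looks for the integrands with $Q\phi=\phi_0$. Where $\phi_0$ is quasiaffine, the matter is decided by the coincidence set
$$
\Z=\{\phi=\phi_0\}\subset\M .
$$
One needs thin sets $\Z$ with a large quasiconvex hull $Q\Z$. Solutions of
\begin{equation}\label{incl}
\nabla u(x)\in\Z,\qquad u:\Omega\subset\R^N\to\R^m,
\end{equation}
are then minimizers for $\phi$. The hull is computed in \cite{Ped} for several explicit sets. Two issues are raised there and left aside: to locate the quasiconvex extreme points of coincidence sets, and to decide when minimizers exist.

We study both issues for smooth sets, in the following form.
\begin{quote}
When does an arbitrarily small piece of a manifold $\Z$ generate an open set of matrices, and when is that set reached by classical solutions of \eqref{incl}?
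\end{quote}

For Lipschitz solutions of \eqref{incl} there is a general theory, based on semiconvex hulls (\cite{DM}, \cite{MS}). For $C^1$ solutions the model is the theorem of Nash and Kuiper on isometric immersions (\cite{Nash}, \cite{Kuiper}). Its extension by Gromov (\cite{Gromov}, \cite{Spring}) uses curves in the slices $\Z\cap(F+\R^m\otimes n)$. By a count of dimensions, these can be expected only when there are fewer equations than unknowns, or when $\Z$ has a special structure. Beyond that setting, continuous solutions have been built for particular equations: by De Lellis and Sz\'ekelyhidi for the Euler system \cite{DS}, and by Chen, Vasseur and Yu for pairs of conservation laws that are close to being linearly degenerate \cite{CVY}. The latter is the result closest to ours. We are not aware of an earlier criterion for arbitrary smooth sets that dispenses with curves in slices.

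Let $\cO\subset\M$ be open, let $P:\cO\to\R^c$ be smooth, and put $\Z=\{P=0\}$. For $F_0\in\Z$ and small $r>0$, let $\Z_r=\Z\cap\overline B_r(F_0)$. Write
\begin{gather*}
\Lambda(F)=\{a\otimes n:\ |a|=|n|=1,\ DP(F)[a\otimes n]=0\},\\
q_F(X)=D^2P(F)[X,X]\in\R^c .
\end{gather*}
A unit vector $\nu\in\R^c$ is \emph{$\kappa$-admissible at $F$} if some $a\otimes n\in\Lambda(F)$ satisfies
\begin{equation}\label{adm}
\nu\cdot q_F(a\otimes n)\ge\kappa,\qquad |Sn|\ge\kappa,\qquad\hbox{where } S=D(\nu\cdot P)(F)\in\M .
\end{equation}
Throughout, $\Omega\subset\R^N$ is open. A map $u_0\in C^1(\Omega;\R^m)$ is \emph{attainable from} $\K\subset\M$ if for every continuous $\eps:\Omega\to(0,\infty)$ there is $u\in C^1(\Omega;\R^m)$ with
$$
\nabla u(x)\in\K,\qquad |u(x)-u_0(x)|\le\eps(x)\qquad\hbox{for every }x\in\Omega .
$$
Taking $\eps\le\dist(\cdot,\partial\Omega)$ preserves boundary values. A matrix $F$ is attainable if $x\mapsto Fx$ is attainable on every $\Omega$. Matrices attainable from a compact set $\K$ belong to $Q\K$.

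\begin{theorem}\label{main}
Let $F_0\in\Z$, $0<\kappa\le1$, and let $\cD$ be a subset of the closed unit ball of $\R^c$. Suppose that each unit vector $\nu$ with $\nu\cdot d\ge-\kappa$ for some $d\in\cD$ is $\kappa$-admissible at all matrices of a fixed neighborhood of $F_0$. Then for every $r>0$ there is $r'>0$ such that every $u_0\in C^1(\Omega;\R^m)$ with
$$
|\nabla u_0-F_0|\le r',\qquad -P(\nabla u_0)\in\delta\,\cD\quad\hbox{in }\Omega,
$$
for some constant $0<\delta\le r'$, is attainable from $\Z_r$.
\end{theorem}

A global version is Proposition \ref{global}. Isometric immersions correspond to $P(F)=F^TF-I$, $m>N$, with $\cD$ a compact set of positive definite matrices. The second inequality in \eqref{adm} cannot be dropped. For the scalar equation $\partial_3u+(\partial_1u)^2-(\partial_2u)^2=0$ the first one can be met for both $\nu=\pm1$, and yet uniform limits of $C^1$ solutions are viscosity solutions.

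For generic systems the criterion matches the quasiconvex hull. Let $\cC\subset\R^c$ be the convex cone generated by $q_{F_0}(\Lambda(F_0))$.

\begin{theorem}\label{generic}
Let $m,N\ge2$, $1\le c<mN$, and $c\ne m+N-2$. There is an open and dense set of pairs $(DP(F_0),D^2P(F_0))$ for which exactly one of the following holds at $F_0\in\Z$.
\begin{enumerate}
\item $\Lambda(F_0)$ is empty, and $Q\Z_r=\Z_r$ for small $r$.
\item $\cC$ is closed, has interior points and contains no line. For small $r$, all points of $\Z_r$ are quasiconvex extreme points of $\Z_r$, and $Q\Z_r$ has interior points. Moreover, fix a unit vector $d$ and consider the matrices $F$ for which $-P(F)$ is a positive multiple of $d$.
\begin{itemize}
\item If $d\notin\cC$, none of them belongs to $Q\Z_r$ for small $r$.
\item If $d$ is interior to $\cC$, then for every $r$ those close enough to $F_0$ are attainable from $\Z_r$.
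\end{itemize}
\item $\cC=\R^c$. For every $r$, each $C^1$ map whose gradient is uniformly close enough to $F_0$ is attainable from $\Z_r$. The matrix $F_0$ is interior to $Q\Z_r$, and is not a quasiconvex extreme point of $\Z_r$.
\end{enumerate}
If $c>m+N-2$, only {\rm(1)} occurs. If $c<m+N-2$, both {\rm(2)} and {\rm(3)} occur on non-empty open sets of pairs.
\end{theorem}

Thus, apart from one codimension, a generic system is locally either elliptic or subject to a Nash--Kuiper theorem. The second possibility includes open families of systems with $N-3$ more equations than unknowns.

The Nash--Kuiper theorem itself remains true in $C^{1,\alpha}$ for small $\alpha$ (\cite{CDS}). Theorem \ref{main} does not.

\begin{theorem}\label{sharp}
Let $f:\R^2\to\R^2$ be smooth, with $f(0)=0$, strictly hyperbolic and genuinely nonlinear at $0$. Let $\Z\subset\mathbb M^{2\times2}$ be the set corresponding to
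\begin{equation}\label{HJ}
\partial_tu+f(\partial_xu)=0,
\end{equation}
let $F_0=0$, and let $r$ be small.
\begin{enumerate}
\item If $\nabla u\in\Z_r$ and $u\in C^{1,\alpha}_{loc}$ for some $\alpha>0$, then $u\in C^{1,\beta}_{loc}$ for some $\beta>1/3$. Every locally uniform limit of such maps satisfies \eqref{HJ} a.e.
\item For $f(w,z)=(w+\frac12w^2+z^2,\,-z+w^2+\frac12z^2)$, Theorem \ref{main} applies, and some matrices outside $\Z$ are attainable from $\Z_r$.
\end{enumerate}
\end{theorem}

This example has $c=m+N-2$, so it does not decide whether H\"older exponents are possible in Theorem \ref{generic}.

Our main application is to a classical determined system. Let $\sigma_1(F)\ge\dots\ge\sigma_m(F)$ be the singular values of $F$. Lipschitz maps with prescribed singular values were constructed in \cite{DM} and \cite{DT}, and local smooth solutions in \cite{DY}.

\begin{theorem}\label{singular}
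Let $2\le m\le N$, $N\ge3$, and $s_1>\dots>s_m>0$. A linear map $x\mapsto Fx$ is a uniform limit, on the unit ball, of $C^1$ maps with $\sigma_i(\nabla u)\equiv s_i$ for all $i$ if and only if
\begin{equation}\label{major}
\sigma_1(F)\cdots\sigma_k(F)\le s_1\cdots s_k,\qquad 1\le k\le\min\{m,N-1\},
\end{equation}
and
\begin{equation}\label{extra}
\sigma_m(F)\ge s_m\quad\hbox{if }m<N,\qquad\quad |\det F|=s_1\cdots s_N\quad\hbox{if }m=N.
\end{equation}
Moreover, let $\Omega$ be bounded and $u_0\in C^1(\overline\Omega;\R^m)$. If on $\overline\Omega$ the gradient $\nabla u_0$ has distinct singular values, and satisfies \eqref{major} and \eqref{extra} with all inequalities strict, then $u_0$ is attainable from $\{\sigma=s\}$.
\end{theorem}

Finally, we return to the problem that motivated \cite{Ped},
\begin{equation}\label{cond}
\hbox{minimize }\int_\Omega|\nabla u^{(1)}|\,|\nabla u^{(2)}|\,dx\quad\hbox{over } u=(u^{(1)},u^{(2)})\in u_0+W^{1,2}_0(\Omega;\R^2).
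\end{equation}
It is asked there when minimizers exist, since their Euler--Lagrange system
\begin{equation}\label{EL}
\dv(\gamma\nabla u^{(1)})=0,\qquad \dv(\gamma^{-1}\nabla u^{(2)})=0,\qquad \gamma=\frac{|\nabla u^{(2)}|}{|\nabla u^{(1)}|},
\end{equation}
is that of one measurement in the inverse conductivity problem.

\begin{corollary}\label{conduct}
Let $\Omega\subset\R^2$ be bounded, and let $u_0\in C^1(\overline\Omega;\R^2)$ have $\det\nabla u_0>0$ on $\overline\Omega$. Then \eqref{cond} has a minimizer $u\in C^1(\Omega)$ with bounded gradient. It solves \eqref{EL} weakly, with $\gamma$ continuous in $\Omega$ and bounded between positive constants.
\end{corollary}

Theorems \ref{main}, \ref{sharp} and \ref{generic} are proved in Sections \ref{basic}, \ref{example} and \ref{principle}, respectively. Section \ref{ext} has a variant for square matrices, and Section \ref{examples} the two applications. Definitions and known facts are collected in Appendix \ref{app}.

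\section{A basic principle}\label{basic}
As in \cite{Nash}, we remove the error $P(\nabla u)$ in stages, by adding fast plane waves. A wave in a direction $X\in\Lambda(\nabla u)$ changes the mean of $P$ by a multiple of $q(X)$. It also produces oscillations of the same size, which in a determined or overdetermined system cannot in general be cancelled.

We cancel only their component along the current error. This is a single scalar equation, and the second inequality in \eqref{adm} makes it solvable. If each stage aims at a small fraction of the error, the other components affect its Euclidean norm only to second order. Parity classes of cubes are used as in \cite{DS}, and second-order correctors appear in \cite{CVY}.

\begin{lemma}\label{stage}
Let $\K\subset\cO$ be compact, $0<\kappa\le1$, and $\eta=\kappa/3$. There are constants $C$ and $\theta\in(0,1/4]$, depending only on $P$, $\K$, $\kappa$, with the following property. Let $u\in C^1(\Omega;\R^m)$ with $\nabla u\in\K$. Let $\tau:\Omega\to(0,1]$ and $d:\Omega\to\R^c$ be continuous, with $|d|\le1$. Suppose that
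\begin{equation}\label{inv}
|P(\nabla u)+\tau d|<\eta\tau\quad\hbox{in }\Omega,
\end{equation}
and that every unit $\nu$ with $\nu\cdot d(x)\ge-\kappa$ is $\kappa$-admissible at $\nabla u(x)$. Let $h$ be continuous, $0\le h\le\theta\tau$, with support in the interior of a compact set $\Omega'\subset\Omega$. Then for every $\eps>0$ there is a smooth $v$, supported in $\Omega'$, with
$$
|v|\le\eps,\qquad|\nabla v|\le C\sqrt h+\eps,\qquad\nabla u+\nabla v\in\cO,
$$
such that \eqref{inv} holds for $u+v$ and $\tau-h$.
\end{lemma}

\begin{proof}
We use a small length $\ell$ and a large frequency $\lambda$. By $o(1)$ we denote quantities that become uniformly small on $\Omega'$ when $\ell$ is taken small and then $\lambda$ large. Constants $C$ and $O(\cdot)$ depend only on $P$, $\K$, $\kappa$. Put
$$
E=P(\nabla u)+\tau d,\qquad \nu=-E/|E|\quad\hbox{where }E\ne0 .
$$

\emph{The waves.} Fix $\zeta\in C^\infty_c((-1,1)^N)$ with $\sum_{j\in\mathbb Z^N}\zeta(x-j)^2=1$, and let $\zeta_j(x)=\zeta(x/\ell-j)$. Number the classes of $\mathbb Z^N$ modulo $2$ by $\pi(j)\in\{1,\dots,2^N\}$. Distinct indices whose cut-offs overlap lie in distinct classes. Let $F_j,E_j,\nu_j,\tau_j,d_j,h_j$ be the values of $\nabla u,E,\nu,\tau,d,h$ at the point $\ell j$. Call $j$ \emph{active} if
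$$
h_j>0,\qquad |E_j|\ge\eta\tau_j/3,\qquad \nu_j\cdot d_j\ge-\kappa .
$$
For active $j$, take $X_j=a_j\otimes n_j$ and $S_j$ from \eqref{adm}, applied to $\nu_j$ at $F_j$. With a constant $R\ge2$ to be fixed, set
$$
k_j=R^{\pi(j)}n_j,\quad \vartheta_j=\lambda k_j\cdot x,\quad A_j=\zeta_j\sqrt{8h_j/\kappa},\quad
B_1=\sum_{j\ \rm active}A_jX_j\cos\vartheta_j .
$$
Let $\cT$ be the set of triples $(i,j,\pm)$ with $i,j$ active and $\zeta_i\zeta_j\not\equiv0$, excluding the triples $(j,j,-)$. Then
\begin{equation}\label{quad}
\tfrac12D^2P[B_1,B_1]=\tfrac14\sum_jA_j^2D^2P[X_j,X_j]+\tfrac14\sum_{\cT}A_iA_jD^2P[X_i,X_j]\cos(\vartheta_i\pm\vartheta_j).
\end{equation}

\emph{The corrector.} For a triple in $\cT$, let $\hat k$ be the unit vector along $k_i\pm k_j$. If $i=j$, then $\hat k=n_i$. Otherwise $\hat k$ is within $2/R$ of $n_i$ or of $\pm n_j$, while $S_i-S_j=o(1)$. We can therefore fix $R$, depending only on $P$, $\K$, $\kappa$, so that $|S_i\hat k|\ge\kappa/2$ for small $\ell$. Hence there is a matrix
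\begin{equation}\label{corr}
Y_{ij}^\pm=b\otimes\hat k,\qquad S_i:Y^\pm_{ij}=1,\qquad |b|\le2/\kappa .
\end{equation}
Define
$$
B_2=-\tfrac14\sum_{\cT}A_iA_j\,g_{ij}^\pm\,Y^\pm_{ij}\cos(\vartheta_i\pm\vartheta_j),\qquad g^\pm_{ij}=\nu_i\cdot D^2P(F_i)[X_i,X_j].
$$
The field $B_1+B_2$ is a finite sum of terms $\beta(x)\,b\otimes\hat k\cos(\lambda k\cdot x)$, where $\hat k=k/|k|$ and $\beta\in C_c^\infty$ does not depend on $\lambda$. Let $v$ be the sum of the corresponding maps
\begin{equation}\label{wave}
\beta(x)\,b\,\frac{\sin(\lambda k\cdot x)}{\lambda|k|}.
\end{equation}
For small $\ell$ it is supported in $\Omega'$, and
$$
v=o(1),\quad\nabla v=B_1+B_2+o(1),\quad |B_1|\le C\sqrt h+o(1),\quad |B_2|\le Ch+o(1).
$$

\emph{The new error.} If $\theta$ is small, the segment from $\nabla u$ to $\nabla u+\nabla v$ stays in a fixed compact neighborhood of $\K$ in $\cO$. Since $X_j\in\Lambda(F_j)$, we have $DP(\nabla u)[B_1]=o(1)$. Taylor's formula at $\nabla u$ gives
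$$
W:=P(\nabla u+\nabla v)-P(\nabla u)=DP[B_2]+\tfrac12D^2P[B_1,B_1]+O(h^{3/2})+o(1).
$$
In particular $|W|\le Ch+o(1)$. We must estimate $E'=E+W-hd$ on $\Omega'$.

At points where $|E|<\eta\tau/2$ we have, for small $\theta$,
$$
|E'|\le\tfrac23\eta\tau+o(1)<\tfrac34\eta\tau\le\eta(\tau-h).
$$
Consider a point where $|E|\ge\eta\tau/2$. There $\nu_j=\nu+o(1)$ for all the indices involved. By \eqref{corr}, the term $\nu\cdot DP[B_2]$ cancels the $\nu$-component of the last sum in \eqref{quad}, up to $o(1)$. Thus
$$
\nu\cdot W\ge\frac\kappa4\sum_{j\ \rm active}A_j^2-C\sqrt\theta\,h-o(1).
$$
The inequality $|E+Y|\le|E|-\nu\cdot Y+|Y|^2/(2|E|)$, with $Y=W-hd$, now yields
\begin{equation}\label{new}
|E'|\le|E|+\Big(h\,\nu\cdot d-\frac\kappa4\sum_{j\ \rm active}A_j^2\Big)+C\sqrt\theta\,h+o(1).
\end{equation}
If $\nu\cdot d\le-2\eta$, the parenthesis is at most $-2\eta h$. If $\nu\cdot d>-2\eta$, every $j$ with $\zeta_j(x)\ne0$ and $h_j>0$ is active. Then $\frac\kappa4\sum A_j^2=2h+o(1)$, and the parenthesis is at most $-h+o(1)\le-2\eta h+o(1)$. Choosing $\theta$ so that $C\sqrt\theta\le\eta$ in \eqref{new}, we find in both cases
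$$
|E'|\le|E|-\eta h+o(1).
$$
Since $\eta\tau-|E|$ has a positive minimum on $\Omega'$, the lemma follows.
\end{proof}

\begin{proposition}\label{global}
For $\K\subset\cO$ compact and $0<\kappa\le1$, there is a constant $C_*$ with the following property. Let $u_0\in C^1(\Omega;\R^m)$ satisfy $\nabla u_0\in\cO$ and
$$
P(\nabla u_0(x))=-\delta\,d(x),\qquad 0<\delta\le1,\quad |d(x)|\le1 .
$$
Suppose that whenever $x\in\Omega$, $0<\tau\le\delta$, $F\in\cO$, and
\begin{equation}\label{tube}
|P(F)+\tau d(x)|<\kappa\tau,\qquad |F-\nabla u_0(x)|\le C_*\sqrt\delta,
\end{equation}
we have $F\in\K$, and every unit $\nu$ with $\nu\cdot d(x)\ge-\kappa$ is $\kappa$-admissible at $F$. Then $u_0$ is attainable from $\Z\cap\K$.
\end{proposition}

\begin{proof}
Choose $\chi_p\in C_c(\Omega;[0,1])$, $p\ge0$, with $\chi_{p+1}=1$ on $\supp\chi_p$, and such that on each compact set $\chi_p=1$ for large $p$. Put
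$$
\tau_0=\delta,\qquad h_p=\theta\chi_p\tau_p,\qquad\tau_{p+1}=\tau_p-h_p .
$$
At each point, at most one $\chi_p$ has a value other than $0$ or $1$. So $\tau_p\to0$, the series $\sum\sqrt{h_p}$ converges locally uniformly, and its sum is at most $C_1\sqrt\delta$, where $C_1=1+\sum_{p\ge0}(1-\theta)^{p/2}$. Let $C_*=CC_1+1$.

Given the function $\eps(x)$, take compact neighborhoods $\Omega_p'\subset\Omega$ of $\supp\chi_p$, and let
$$
\eps_p=2^{-p-1}\min\{\sqrt\delta,\ \min_{\Omega'_p}\eps\}.
$$
The pair $(u_0,\tau_0)$ satisfies \eqref{inv}. Define $u_{p+1}=u_p+v_p$ by Lemma \ref{stage}, with $\tau_p$, $h_p$ and $\eps_p$. At each step $\nabla u_p(x)$ satisfies \eqref{tube} with $\tau=\tau_p(x)$, so the lemma can be applied again. The sequence converges in $C^1_{loc}(\Omega)$. Its limit $u$ has $|u-u_0|\le\eps$ and $\nabla u\in\K$, and $P(\nabla u)=0$ by \eqref{inv}.
\end{proof}

Theorem \ref{main} follows by taking $\K=\overline B_r(F_0)$ with $r$ small, and $r'\le1$ with $r'+C_*\sqrt{r'}\le r$.

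\section{One explicit example}\label{example}
We prove Theorem \ref{sharp}. Write $F=(F_t,F_x)$ by columns, so that
$$
P(F)=F_t+f(F_x).
$$
Near $0$, let $\lambda_1\ne\lambda_2$ be the eigenvalues of $f'$, with right and left eigenvectors $r_i$, $l_i$. Genuine nonlinearity allows the normalization
$$
l_i\cdot r_j=\delta_{ij},\qquad l_i\cdot f''[r_i,r_i]=1 .
$$

We begin with part (2). Up to scalar factors, $\Lambda(F)$ consists of the two matrices $r_i\otimes(-\lambda_i,1)$. For them, $q_F$ is a positive multiple of $f''[r_i,r_i]$, and $Sn=0$ exactly when $\nu$ is parallel to $l_i$. For the given flux, at the origin, $r_i=l_i=e_i$ and
$$
f''[r_1,r_1]=(1,2),\qquad f''[r_2,r_2]=(2,1).
$$
Let $d=(1,1)/\sqrt2$. A unit vector $\nu$ with $\nu\cdot d\ge0$ has positive product with at least one of these two vectors. If it is parallel to some $l_i$, then $\nu=e_i$ and both products are positive. By continuity and compactness, Theorem \ref{main} applies with $\cD=\{d\}$ and some $\kappa>0$. So $F=(-\delta d,0)\notin\Z$ is attainable from $\Z_r$ for small $\delta$.

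Part (1) rests on the next lemma. It adapts the usual semiconcavity estimate for scalar Hamilton--Jacobi equations, used in both directions of time; for continuous solutions of scalar laws, compare \cite{Daf}. The additional point is that the waves of the other family average out along a characteristic.

\begin{lemma}\label{gain}
Let $0<\alpha\le1/3$. If $u\in C^{1,\alpha}_{loc}$ and $\nabla u\in\Z_r$, then $u\in C^{1,\alpha'}_{loc}$, where
$$
\alpha'=\frac{2\alpha+\mu}{2(1+\mu)}\ge\alpha+\frac{\alpha^2}{13},\qquad\mu=\frac{\alpha^2}2 .
$$
\end{lemma}

\begin{proof}
Let $U=\partial_xu$. Fix a point, which we take as the origin; all constants are locally uniform in this point. For small $\eps>0$, define $\rho$ by $\eps=\rho^{1+\mu}$. Since $\rho\le\eps^{1-\alpha'}$, there is an integer multiple $T$ of $\rho$ between $\eps^{1-\alpha'}$ and $2\eps^{1-\alpha'}$. Put $h(t)=\eps(1-|t|/T)$. We will construct a Lipschitz curve $\xi$ on $[-T,T]$, with $\xi(0)=0$. For a function $g(t,x)$, write
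$$
g_0=g(t,\xi(t)),\qquad g_\pm=g(t,\xi(t)\pm h(t)),\qquad\Delta g=g_++g_--2g_0 .
$$
Then $|\Delta u|\le C\eps^{1+\alpha}$, and $\Delta u=0$ at $t=\pm T$.

Divide $[0,T]$ into intervals of length $\rho$. Let $J=[t_*,t_*+\rho]$ be one of them, with $\xi(t_*)$ already defined. Freeze $\lambda_i,r_i,l_i$ at $\bar U=U(t_*,\xi(t_*))$, and set
$$
\varphi_i=l_i\cdot\big(u-x\bar U+tf(\bar U)\big),\qquad w=\partial_x\varphi_1,\qquad z=\partial_x\varphi_2 .
$$
Within distance $C\rho$ of $(t_*,\xi(t_*))$ we have $w,z=O(\rho^\alpha)$. For bounded constants $G$ and $H$, equation \eqref{HJ} gives
\begin{align}
-\partial_t\varphi_1&=\lambda_1w+\tfrac12w^2+Gwz+Hz^2+O(\rho^{3\alpha}),\label{one}\\
-\partial_t\varphi_2&=\lambda_2z+O(\rho^{2\alpha}).\nonumber
\end{align}
In this region, $\varphi_i$ therefore varies by $O(\rho^{1+2\alpha})$ along lines of speed $\lambda_i$. Comparing $\partial_x\varphi_i$ with its difference quotient of step $\rho^{1+\alpha/2}$, we obtain
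\begin{equation}\label{transport}
\begin{aligned}
w(t,x)&=w(t_*,x-\lambda_1(t-t_*))+O(\rho^{\alpha+\mu}),\\
z(t,x)&=z(t_*,x-\lambda_2(t-t_*))+O(\rho^{\alpha+\mu}).
\end{aligned}
\end{equation}

Continue $\xi$ over $J$, by Peano's theorem, as a solution of
$$
\xi'=\lambda_1+w_0+Gz_0 .
$$
From \eqref{one} we compute
\begin{align*}
\frac d{dt}\Delta\varphi_1={}&h'(w_+-w_-)-\tfrac12\sum_\pm(w_\pm-w_0)^2\\
&-G\sum_\pm w_\pm(z_\pm-z_0)-H\Delta(z^2)+O(\rho^{3\alpha}).
\end{align*}
The two terms on the right of the first line add up to at most $(h')^2=\eps^2/T^2$.

For the second line, note that $\xi-\lambda_1t$ and $h$ vary by $O(\rho^{1+\alpha})$ on $J$. Use \eqref{transport}, H\"older continuity, and $\lambda_1\ne\lambda_2$. Up to errors $O(\rho^{\alpha+\mu})$, the functions $w_\pm$ are constant on $J$, and
$$
z_0(t)=y(t),\qquad z_\pm(t)=y(t\pm s),
$$
for one function $y=O(\rho^\alpha)$ and a constant $s=O(\eps)$. The integrals over $J$ of $y(t\pm s)-y(t)$ and of $y(t\pm s)^2-y(t)^2$ are $O(\eps\rho^\alpha)$ and $O(\eps\rho^{2\alpha})$, respectively. So the integral of the second line is
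$$
O(\eps\rho^{2\alpha}+\rho^{1+2\alpha+\mu})=O(\rho\,\eps^{2\alpha'}).
$$

Now $\Delta\varphi_1=l_1\cdot\Delta u$. When $l_1$ is frozen anew for the next interval, this quantity changes by $O(\rho^\alpha\eps^{1+\alpha})$, which is again $O(\rho\,\eps^{2\alpha'})$. Summing over the $T/\rho$ intervals,
$$
-l_1(U(0,0))\cdot\Delta u|_{t=0}\le\frac{\eps^2}T+CT\eps^{2\alpha'}\le C\eps^{1+\alpha'} .
$$
The same construction on $[-T,0]$, freezing at right endpoints, bounds the opposite quantity. Exchanging the two families, we conclude that
$$
|u(0,\eps)+u(0,-\eps)-2u(0,0)|\le C\eps^{1+\alpha'} .
$$

Hence $U$ is $\alpha'$-H\"older in $x$, locally uniformly in $t$. By \eqref{HJ}, the mean of $U$ over $[x,x+\eps]$ then changes by $O(\eps^{\alpha'})$ in time $\eps$. So $U$ is $\alpha'$-H\"older in $t$ too, and $\partial_tu=-f(U)$ has the same regularity as $U$.
\end{proof}

Finitely many applications of the lemma give $U\in C^\beta_{loc}$ with $\beta>1/3$. Let $(\mathsf e,\mathsf g)$ be a smooth entropy pair, and let a subscript $\eps$ denote mollification. Then
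$$
\partial_t\mathsf e(U_\eps)+\partial_x\mathsf g(U_\eps)=\mathsf e'(U_\eps)\cdot\partial_x\big(f(U_\eps)-f(U)_\eps\big).
$$
As in \cite{CET}, $f(U_\eps)-f(U)_\eps=O(\eps^{2\beta})$ and $\nabla U_\eps=O(\eps^{\beta-1})$. The right-hand side thus tends to zero in distributions, and $U$ conserves every entropy. If a sequence of such maps $u$ converges locally uniformly, DiPerna's theorem (Appendix \ref{app}) shows that a subsequence of the fields $U$ converges a.e. The limit then solves \eqref{HJ}. This proves Theorem \ref{sharp}.

\section{A general principle}\label{principle}
We turn to Theorem \ref{generic}. Write $L=DP(F_0)$, $q=q_{F_0}$ and $\Lambda=\Lambda(F_0)$. The outer bound for the hull is a standard compensated compactness argument (compare \cite{Tartar}, \cite{Sverak}).

\begin{lemma}\label{outer}
Let $\nu\in\R^c$ satisfy $\nu\cdot q>0$ on $\Lambda$, a void condition if $\Lambda$ is empty. There are $\eps,r>0$ such that every homogeneous gradient Young measure $\mu$ supported in $\Z_r$, with barycenter $F$, satisfies
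$$
-\nu\cdot P(F)\ge\eps\int|X-F|^2\,d\mu(X).
$$
\end{lemma}

\begin{proof}
By compactness there are $M,\eps>0$ such that the quadratic form
$$
\tfrac12\nu\cdot q(X)+M|LX|^2-2\eps|X|^2
$$
is non-negative on rank-one matrices. It is then quasiconvex. Let $V=\int|X-F|^2d\mu$. Expanding $0=P(X)$ around $F$ and integrating,
$$
-P(F)=\tfrac12\int q(X-F)\,d\mu+O(rV).
$$
In particular $|P(F)|\le CV$. On $\Z_r$ we also have $|L(X-F)|\le|P(F)|+Cr|X-F|$. Since $V\le4r^2$, it follows that $\int|L(X-F)|^2d\mu\le Cr^2V$. Jensen's inequality for the quadratic form gives $-\nu\cdot P(F)\ge(2\eps-Cr)V$.
\end{proof}

Let $\mathcal H$ be the convex hull of $q(\Lambda)$, a compact set.

\begin{lemma}\label{dense}
Let $m,N,c$ be as in Theorem \ref{generic}. For an open and dense set of pairs $(L,q)$, the map $L$ is onto, and either $\Lambda$ is empty or the following hold:
\begin{enumerate}
\item[(a)] the map $(a,n)\mapsto L(a\otimes n)$ is a submersion wherever $a\otimes n\in\Lambda$;
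\item[(b)] for each matrix $S\ne0$, the elements $a\otimes n\in\Lambda$ with $Sn\ne0$ are dense in $\Lambda$;
\item[(c)] $q(\Lambda)$ spans $\R^c$, and $0\notin\partial\mathcal H$.
\end{enumerate}
If $c>m+N-2$, then $\Lambda$ is empty on this set. If $c<m+N-2$, each of the cases $0\in\mathcal H$ and $0\notin\mathcal H\neq\emptyset$ occurs on a non-empty open subset.
\end{lemma}

\begin{proof}
Complex rank-one matrices form, projectively, the Segre variety. It is smooth and irreducible, has dimension $m+N-2$, and lies in no hyperplane. If $c>m+N-2$, the kernel of a general $L$ misses it.

Let $c\le m+N-3$. Then
$$
\dim\ker L=mN-c\ge\max\{N+1,\ c+2\}.
$$
By Bertini's theorem, for $L$ in a non-empty Zariski open set, the kernel meets the Segre variety transversally, in an irreducible variety that spans the kernel. Since $\dim\ker L\ge N$, we may also require that the matrices of $\ker L$ have no common null vector. Real maps $L$ in this Zariski open set are open and dense among real maps. We fix one. Transversality is (a).

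A non-empty open set of real points of a smooth irreducible variety defined over $\R$ is Zariski dense in it. Hence every non-empty open subset of $\Lambda$ spans $\ker L$. If $Sn=0$ on such a subset, a non-zero row of $S$ would be a common null vector for $\ker L$. This proves (b).

Suppose $\Lambda\ne\emptyset$. It contains $c+1$ linearly independent matrices, and the values of a quadratic map at them can be prescribed freely. So $q(\Lambda)$ spans $\R^c$ for an open and dense set of $q$. Adding $|X|^2y$ to $q$ translates $\mathcal H$ by $y\in\R^c$, and $\partial\mathcal H$ is nowhere dense. Thus (c) holds for a dense set of $q$. By (a), $\Lambda$ depends continuously on $L$ in the Hausdorff distance, so (c) is an open condition on $(L,q)$. So is the emptiness of $\Lambda$.

For the last claim, start from a map $L$ that vanishes at $e_1\otimes e_1$ and satisfies the submersion condition there. All nearby maps have $\Lambda\ne\emptyset$. For a general one, prescribe the $c+1$ values of $q$ to be the vertices of a simplex around $0$. Then $0$ is interior to $\mathcal H$. A large translation gives $0\notin\mathcal H$.
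\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Take $(L,q)$ as in Lemma \ref{dense}. If $\Lambda$ is empty, Lemma \ref{outer} with $\nu=0$ shows that only Dirac masses occur, and we have (1).

Let $\Lambda\ne\emptyset$. Suppose that a unit vector $\nu$ has $\nu\cdot q(a\otimes n)>0$ for some $a\otimes n\in\Lambda$. Since $L$ is onto, $S=D(\nu\cdot P)(F_0)\ne0$, and by (b) we may assume $Sn\ne0$. By (a) and the implicit function theorem, there is $\kappa>0$ such that
\begin{equation}\label{persist}
\hbox{all unit vectors near $\nu$ are $\kappa$-admissible at all matrices near $F_0$.}
\end{equation}

If $0$ is interior to $\mathcal H$, then $\cC=\R^c$ and \eqref{persist} holds for every $\nu$. By compactness, Theorem \ref{main} applies with $\cD$ the whole unit ball. In particular, $Q\Z_r$ contains the matrices $F_0\pm t\,e_1\otimes e_1$ for small $t$. The mean of two measures that represent them is a gradient Young measure with barycenter $F_0$, and is not a Dirac mass. This is (3).

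Otherwise $0\notin\mathcal H$. Then $\cC$ is closed and contains no line, and it has interior points by (c). Some $\nu$ is positive on $\mathcal H$, so by Lemma \ref{outer} all points of $\Z_r$ are extreme for small $r$.

If $d\notin\cC$, the compact convex set $\mathcal H$ misses the ray $[0,\infty)d$. We can then choose $\nu$ positive on $\mathcal H$ with $\nu\cdot d\le0$. For $F\in Q\Z_r$ with $P(F)=-\delta d$ and $\delta\ge0$, Lemma \ref{outer} forces the representing measure to be a Dirac mass. Hence $\delta=0$.

If $d$ is interior to $\cC$, every unit $\nu$ with $\nu\cdot d\ge0$ is positive somewhere on $q(\Lambda)$. By \eqref{persist} and compactness, Theorem \ref{main} applies with $\cD$ a neighborhood of $d$ in the closed unit ball. Since $P$ is a submersion at $F_0$, the attainable matrices so obtained include a non-empty open set. This is (2).
\end{proof}

\section{Some extensions}\label{ext}
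For invertible square matrices one can compose with diffeomorphisms, instead of adding waves. This allows for non-compact sets $\K$, and for a constraint on the determinant.

Let $m=N$, let $\cO$ consist of invertible matrices, and put $P_F(X)=P(FX)$. In this section, admissibility at $F$ means admissibility for $P_F$ at the identity $I$. We call it \emph{incompressible} if, in \eqref{adm}, $a\cdot n=0$ and the component of $Sn$ orthogonal to $n$ has length at least $\kappa$.

\begin{proposition}\label{inner}
Let $\K\subset\cO$ be a set such that the maps $P_F$, $F\in\K$, are defined and uniformly bounded in $C^3$ on a fixed ball around $I$. Let $u_0$ satisfy the hypotheses of Proposition \ref{global}, with the second inequality in \eqref{tube} omitted. Then $u_0$ is attainable from $\Z$, by maps $u$ for which $(\nabla u_0)^{-1}\nabla u$ and its inverse are bounded. If admissibility is incompressible and $\det\nabla u_0$ is constant, we can also have $\det\nabla u=\det\nabla u_0$.
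\end{proposition}

\begin{proof}
We modify the proof of Lemma \ref{stage}. Build $v$ as before, using $P_{F_j}$ at $I$ in place of $P$ at $F_j$, and with bounded numbers $g^\pm_{ij}$ to be specified. Let $\Phi_s$ be the flow of $v$, and replace $u+v$ by $u\circ\Phi_1$. Since $\Phi_1(x)=x+o(1)$,
$$
u\circ\Phi_1=u+o(1),\qquad\nabla(u\circ\Phi_1)=\nabla u\,(\nabla\Phi_1+o(1)).
$$
Along the trajectory of $x$ we have $|\nabla^pv|\le(C\sqrt{h(x)}+o(1))\lambda^{p-1}$ for $0\le p\le3$. Differentiating the identity
$$
\Phi_1=x+v+\tfrac12(v\cdot\nabla)v+\tfrac12\int_0^1(1-s)^2\big((v\cdot\nabla)^2v\big)\circ\Phi_s\,ds,
$$
we find $\nabla\Phi_1=I+B_1+B_2+B_3+O(h^{3/2})+o(1)$, where
$$
B_3=\tfrac14\sum_{\cT}A_iA_jV_{ij}^\pm\cos(\vartheta_i\pm\vartheta_j),\qquad
V^\pm_{ij}=\pm\frac{n_i\cdot a_j}{|k_j|}\,a_i\otimes(k_i\pm k_j).
$$
The matrices $V^\pm_{ij}$ are bounded, because $R$ is fixed. We take
$$
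g^\pm_{ij}=\nu_i\cdot D^2P_{F_i}(I)[X_i,X_j]+S_i:V^\pm_{ij},
$$
so that $B_2$ also cancels the contribution of $B_3$ to $\nu\cdot W$. The estimate of the new error is then unchanged.

Iterate as in Proposition \ref{global}. Now $\nabla u_{p+1}=\nabla u_p\,(I+M_p)$, where
$$
|M_p|\le C\sqrt{h_p}+\eps_p\le1/2
$$
if $\theta$ and $\eps_p$ are small. The infinite product converges locally uniformly, and is bounded together with its inverse. The limit gradient lies in $\cO$, because the maps $P_F$ are defined on a fixed ball, and $P$ vanishes on it.

In the incompressible case $a_j\cdot k_j=0$, and for a suitable $R$ we can take $b\cdot\hat k=0$ in \eqref{corr}. Replace each term \eqref{wave} by
$$
-\frac1{\lambda^2|k|^2}\dv\Big(\beta\,(b\otimes\hat k-\hat k\otimes b)\cos(\lambda k\cdot x)\Big).
$$
This field is divergence-free, and differs from \eqref{wave} by terms of lower order in $\lambda$. Every $\Phi_1$ then preserves volume.
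\end{proof}

\section{Some examples}\label{examples}

\begin{proof}[Proof of Theorem \ref{singular}]
\emph{Necessity.} The product $\sigma_1\cdots\sigma_k$ is the operator norm of the matrix of $k\times k$ minors, so \eqref{major} follows from the weak continuity of minors. If $m=N$, the determinant of a $C^1$ solution on a ball is one of the constants $\pm s_1\cdots s_N$, and this also passes to the limit.

If $m<N$, then $|\nabla(y\cdot u)|\ge s_m$ for each unit vector $y\in\R^m$. Following a curve of steepest ascent, the maximum of $y\cdot u$ over $\overline B_{1/2}(0)$ is at least $y\cdot u(0)+s_m/2$. In the limit $|F^Ty|\ge s_m$, which is \eqref{extra}.

\emph{Attainability.} Let $\cO$ be the set of matrices with distinct positive singular values, and
$$
P(F)=(\log\sigma_i(F)-\log s_i)_{1\le i\le m},\qquad d(x)=-P(\nabla u_0(x)).
$$
If $m=N$, we project $P$ orthogonally onto the hyperplane of vectors with zero sum. A constant factor in $P$, which we do not write, makes $|d|\le1$, and we take $\delta=1$.

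The segments joining $\log\sigma(\nabla u_0(x))$ to $\log s$ fill a compact set of strictly decreasing vectors. So for small $\kappa$, the first inequality in \eqref{tube} confines $F$ to a fixed set $\K\subset\cO$. This set is compact if $m<N$. If $m=N$, it consists of the positive multiples of a compact set, and $P_{tF}=P_F$.

By orthogonal invariance, it suffices to check admissibility at $F=(\diag\sigma\,|\,0)$. Set $\sigma_j=\nu_j=0$ for $j>m$. For $i\le m$ and a unit vector $n$ with $n_i=0$,
$$
(F+te_i\otimes n)(F+te_i\otimes n)^T=FF^T+t(e_i\otimes Fn+Fn\otimes e_i)+t^2e_i\otimes e_i .
$$
The perturbation formulas for simple eigenvalues show that $e_i\otimes n\in\Lambda(F)$, and that
\begin{equation}\label{sv}
\nu\cdot q_F(e_i\otimes n)=\sum_{j\ne i}n_j^2\,\frac{\nu_i-\nu_j}{\sigma_i^2-\sigma_j^2},\qquad
Sn=\Big(\frac{\nu_jn_j}{\sigma_j}\Big)_{j\le m}.
\end{equation}
Let $\nu$ be a unit vector, with zero sum if $m=N$, such that
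$$
0\le\nu\cdot d=\sum_{k=1}^{\min\{m,N-1\}}(\nu_k-\nu_{k+1})(d_1+\dots+d_k).
$$
These partial sums of $d$ are positive, and the differences do not all vanish. Hence $\nu_k>\nu_{k+1}$ for some $k$ in this range.

Suppose $m<N$. Take $i=k$, and $n$ close to $e_{k+1}$ with $n_k=0$. The first quantity in \eqref{sv} is positive, and we can arrange $Sn\ne0$ unless $\nu=e_k$. In that case $k<m$, because $d_m<0$, and the direction $e_{k+1}\otimes e_k$ meets both requirements.

Suppose $m=N$. For $P_F$ at $I$, the first quantity in \eqref{sv} is multiplied by $\sigma_i^2$, and $S=\diag\nu$. Since $N\ge3$, we can pick $l\notin\{k,k+1\}$. Label $\{i,j\}=\{k,k+1\}$ so that $\nu_j\ne\nu_l$, and take
$$
a=e_i,\qquad n=\cos t\,e_j+\sin t\,e_l,
$$
with $t>0$ small. The first quantity is positive, $a\cdot n=0$, and $Sn$ is not parallel to $n$.

In both cases the conditions are open in $(\nu,\sigma)$, so compactness provides a uniform $\kappa$. We conclude by Proposition \ref{global} if $m<N$, and by the incompressible form of Proposition \ref{inner} if $m=N$. In the latter case, $P(\nabla u)=0$ and $|\det\nabla u|=s_1\cdots s_N$ together give $\sigma(\nabla u)=s$.

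\emph{Sufficiency.} Conditions \eqref{major} and \eqref{extra} define a convex set of non-increasing vectors $\log\sigma$. It contains a strictly decreasing vector for which all the inequalities are strict. Indeed, for small $t>0$ one may take $\log s-t(2e_1-e_m)$ if $m<N$, and $\log s-t(e_1-e_N)$ if $m=N$. Every $F$ satisfying the conditions is therefore a limit of attainable matrices.
\end{proof}

For $m<N$, the inequality $\sigma_m\ge s_m$ does not hold on the whole quasiconvex hull, because changing the sign of a row is a rank-one connection within $\{\sigma=s\}$. In the proof it served to exclude $\nu=e_m$, for which the wave found there has $Sn=0$. So in this example the second inequality in \eqref{adm} detects the constraint that separates $C^1$ solutions from Lipschitz ones.

The last example has $c<m$, and could also be approached by classical corrugations.

\begin{proof}[Proof of Corollary \ref{conduct}]
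On $\cO=\{\det>0\}$, let $\omega(F)\in(0,\pi)$ be the angle from the first row of $F$ to the second, and put $P=2\omega/\pi-1$. The map $P_F$ does not change when the rows of $F$ are multiplied by positive numbers. So the bounds required in Proposition \ref{inner} hold on $\K=\{\omega\in J\}$, for any compact interval $J\subset(0,\pi)$. It is enough to check \eqref{adm} for $P$ at matrices with unit rows.

Let $\psi_i$ be the angle from the $i$-th row to $n$, with $\sin\psi_i\ne0$, and take $a_i=1/\sin\psi_i$. In $F+ta\otimes n$, the $i$-th row has turned by $t-t^2\cot\psi_i+O(t^3)$. Hence
$$
\omega(F+ta\otimes n)=\omega(F)+t^2(\cot\psi_1-\cot\psi_2)+O(t^3).
$$
The coefficient of $t^2$ takes both signs for $\psi_1$ near $0$, while
$$
D\omega(F)\,n=(-\sin\psi_1,\sin\psi_2)\ne0 .
$$
Both $\nu=\pm1$ are thus admissible, uniformly on $\K$.

Proposition \ref{inner} gives $u\in C^1(\Omega)$ with the boundary values of $u_0$, with $\nabla u$ and its inverse bounded, and with
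$$
\nabla u^{(2)}=\gamma\,(\nabla u^{(1)})^\perp,\qquad\gamma>0 .
$$
This identity implies \eqref{EL}. For any competitor $w$,
$$
\int_\Omega|\nabla u^{(1)}|\,|\nabla u^{(2)}|=\int_\Omega\det\nabla u=\int_\Omega\det\nabla w\le\int_\Omega|\nabla w^{(1)}|\,|\nabla w^{(2)}| ,
$$
so $u$ is a minimizer.
\end{proof}

\section{Appendix. Auxiliary results}\label{app}
The following definitions and results have been used above.
\begin{itemize}
\item A compactly supported probability measure on $\M$ is a homogeneous gradient Young measure if and only if it satisfies Jensen's inequality for all quasiconvex functions \cite{KP}. The distribution of the gradient of a Lipschitz map with affine boundary values is one. So is the mean of two such measures whose barycenters differ by a rank-one matrix.
\item For compact $\K$, the hull $Q\K$ is the set of barycenters of these measures supported in $\K$. A matrix $F\in\K$ is a quasiconvex extreme point of $\K$ if the Dirac mass is the only one of them with barycenter $F$ \cite{Zhang}.
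\item A quadratic form that is non-negative on rank-one matrices is quasiconvex \cite{Tartar}.
\item (Bertini; see \cite[Lectures 17 and 18]{Harris}.) Let $\Sigma$ be a smooth irreducible complex projective variety that lies in no hyperplane, and let $c<\dim\Sigma$. A general linear subspace of codimension $c$ meets $\Sigma$ transversally, in an irreducible variety that spans the subspace.
\item (DiPerna \cite{DiPerna}.) Consider a strictly hyperbolic, genuinely nonlinear system of two conservation laws, and a sequence $U_p$ with values in a small closed ball. Suppose that, for every smooth entropy pair $(\mathsf e,\mathsf g)$, the distributions $\partial_t\mathsf e(U_p)+\partial_x\mathsf g(U_p)$ lie in a compact subset of $H^{-1}_{loc}$. Then a subsequence of $U_p$ converges a.e.
\end{itemize}

\end{document}
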